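# A SHORT PROOF OF THE EXISTENCE OF STRICTLY EFFICIENT SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

Li and Xu showed that a cone-convex set-valued map which is connected at an interior point of its domain has a strict subgradient for every strictly efficient value at that point. A short proof is given, in which the only result quoted is the separation of a point from a convex set. Their sum rule is derived as a consequence. As in their paper, strict efficiency is tested with convex neighbourhoods, which is no restriction when the image space is locally convex. An example shows that this convention cannot be dropped in general.

## 1. INTRODUCTION

Subgradients of convex set-valued maps have been studied under several notions of efficiency. Yang [11], Chen and Jahn [2], and Peng, Lee, Rong and Yang [8] obtained existence theorems for weak subgradients, and Zălinescu [13] showed that some later statements, which omit a continuity hypothesis, are false. Lin [7] and Taa [10] proved sum rules. Li and Xu [6] introduced the subgradient associated with strict efficiency, and Zhou, Yang and Peng [14] studied an approximate version.

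The main theorem of Li and Xu [6, Theorem 3.1] is the existence of this subgradient. Their proof separates a point from an enlarged epigraph and builds an operator of rank at most one from the separating functional. We keep these two ideas. Around them, the proof in [6] needs an interiority lemma from [10], an argument that the point is not interior, a proof that one component of the functional is nonzero, a positive lower bound for that component on the base of the cone, and a new neighbourhood with which to verify strict efficiency.

We enlarge the values of the map by an *open* cone, as in the strict epigraph of scalar convex analysis. The efficiency hypothesis then says exactly that a point lies outside the enlarged set, and the conclusion says that the graph of an affine map through that point stays outside it. We normalise the functional at an explicit interior point of the enlarged set, instead of at a point of the base. This one interior point replaces all five of the steps just listed.

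Section 2 fixes the notation. Section 3 proves the existence theorem and deduces the sum rule [6, Theorem 3.3] from it. Section 4, which is not needed for these proofs, shows that the convex neighbourhoods used in [6] are necessary.

## 2. PRELIMINARIES AND DEFINITIONS

Let $X$ and $Y$ be real topological vector spaces, and let $L(X,Y)$ denote the continuous linear operators from $X$ to $Y$. For $M\subset Y$ put $\operatorname{cone}M=\{\lambda m:\lambda\geqslant0,\ m\in M\}$. We fix a convex cone $D\subset Y$ with a base $B$. Thus $B$ is nonempty and convex, $0\notin\operatorname{cl}B$ and $D=\operatorname{cone}B$. The interior of $D$ may be empty, and $B$ may be unbounded.

DEFINITION 2.1: ([3, 6]) A point $z\in M\subset Y$ is *strictly efficient* in $M$, written $z\in FE(M,B)$, if some open convex neighbourhood $U$ of zero satisfies

$$\operatorname{cone}(M-z)\cap(U-B)=\emptyset. \tag{2.1}$$

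REMARK 2.1. Since $U-B$ is open, one may equally take the closure of the cone in (2.1). That $U$ may be taken convex is the convention of [6, Remark 2.1], and it is used in the first line of the existence proof there. It is automatic if $Y$ is locally convex.

DEFINITION 2.2: A map $F:C\to2^Y$ is *$D$-convex* if $C\subset X$ is convex and

$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F\big(\lambda x_1+(1-\lambda)x_2\big)+D$$

whenever $x_1,x_2\in C$ and $0\leqslant\lambda\leqslant1$.

We use the basic separation theorem [12, Theorem 1.1.3] in the following form. *If $A$ is a convex subset of a real topological vector space, $\operatorname{int}A\neq\emptyset$ and $0\notin A$, then some nonzero continuous linear functional $\Phi$ is nonnegative on $A$.* Such a $\Phi$ is positive on $\operatorname{int}A$, since a nonzero linear functional has no local minimum.

## 3. STRICT SUBDIFFERENTIALS OF SET-VALUED MAPS

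DEFINITION 3.1: ([6]) Let $F:C\to2^Y$, $\overline x\in C$ and $\overline y\in F(\overline x)$. The *strict subdifferential* $\partial_{FE}F(\overline x,\overline y)$ consists of those $T\in L(X,Y)$, called *strict subgradients*, for which

$$\overline y-T\overline x\in FE\Big(\bigcup_{x\in C}\big(F(x)-Tx\big),B\Big).$$

DEFINITION 3.2: The map $F$ is *connected* at $x_0\in\operatorname{int}C$ if there are an open neighbourhood $N\subset C$ of $x_0$ and a continuous $f:N\to Y$ with $f(x)\in F(x)$ for all $x\in N$.

In [6], following [10], $f$ is required to be defined and continuous on all of $C$, which implies the condition above.

The next lemma restates (2.1) by means of an open version of the familiar dilating cone of Henig [4] and Borwein and Zhuang [1].

**LEMMA 3.1.** *Let $U$ be an open convex neighbourhood of zero in $Y$, and let $W=\bigcup_{\lambda>0}\lambda(B-U)$. Then $W$ is nonempty, open and convex, and $D+W\subset W$. For $z\in M\subset Y$, condition (2.1) holds if and only if $z\notin M+W$.*

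PROOF: The set $B-U$ is open, convex and contains $B$. Hence $W$ is nonempty, open, convex and closed under addition, and $D\subset W\cup\{0\}$. This gives $D+W\subset W$. Since $0\in M-z$, condition (2.1) fails exactly when $\lambda(m-z)=u-b$ for some $\lambda>0$, $m\in M$, $u\in U$ and $b\in B$. That equation reads $z=m+\lambda^{-1}(b-u)$. ∎

**THEOREM 3.1.** ([6, Theorem 3.1]) *Let $F:C\to2^Y$ be $D$-convex and connected at $\overline x\in\operatorname{int}C$, and let $\overline y\in FE\big(F(\overline x),B\big)$. Then $\partial_{FE}F(\overline x,\overline y)\neq\emptyset$.*

PROOF: Translate so that $\overline x=0$ and $\overline y=0$. Take $U$ as in (2.1) for $0\in F(0)$, and take $W$ as in Lemma 3.1. By that lemma $0\notin F(0)+W$, and it suffices to find $T\in L(X,Y)$ with

$$Tx\notin F(x)+W,\quad\forall x\in C. \tag{3.1}$$

The set

$$A=\{(x,y)\in C\times Y:y\in F(x)+W\}$$

omits the origin. It is convex, because $F$ is $D$-convex, $W$ is convex and $D+W\subset W$. With $f$ and $N$ as in Definition 3.2, it contains the open set $\{(x,y)\in N\times Y:y-f(x)\in W\}$. Fix $c\in f(0)+W$, so that $(0,c)\in\operatorname{int}A$. By separation there is a continuous linear functional $\Phi$ on $X\times Y$ with $\Phi\geqslant0$ on $A$ and $\Phi(0,c)=1$. Put

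$$Tx=-\Phi(x,0)\,c .$$

For $x\in C$ and $\varepsilon>0$ we have $\Phi(x,Tx-\varepsilon c)=-\varepsilon<0$, so $Tx-\varepsilon c$ lies outside the open set $F(x)+W$. Letting $\varepsilon\to0$ gives (3.1). ∎

REMARK 3.1. The proof shows that the neighbourhood $U$ in the hypothesis serves unchanged in the conclusion. It also avoids the assertion, made in the proof in [6], that the epigraph $\{(x,y)\in C\times Y:y\in F(x)+D\}$ has an interior point. That assertion fails when $F\equiv\{0\}$ and $D$ is a ray in $\mathbb R^2$.

REMARK 3.2. The other natural approach is scalarisation. One separates $\operatorname{cone}\big(F(\overline x)-\overline y+D\big)$ from $U-B$ by a functional $g$, and then lifts a subgradient of the convex function $x\mapsto\inf g\big(F(x)\big)$. This relies on the scalar subgradient theorem, which is essentially the case $Y=\mathbb R$ of Theorem 3.1. Written out in full, it takes two applications of the Hahn–Banach theorem, where the proof above takes one.

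The sum rule is proved in [6] by a further separation argument together with a scalarisation theorem. The perturbation method of convex duality [9] reduces it to Theorem 3.1.

**THEOREM 3.2.** ([6, Theorem 3.3]) *Let $F_1,F_2:V\to2^Y$ be $D$-convex with nonempty values, and let $F_1$ be connected at some $x_0\in\operatorname{int}V$. If $\overline x\in V$, $y_1\in F_1(\overline x)$ and $y_2\in F_2(\overline x)$, then*

$$\partial_{FE}(F_1+F_2)(\overline x,y_1+y_2)\subset\partial_{FE}F_1(\overline x,y_1)+\partial_{FE}F_2(\overline x,y_2).$$

PROOF: Translate so that $\overline x=0$ and $y_1=y_2=0$, and let $T$ belong to the left side. For $v\in V-V$ put

$$H(v)=\bigcup\big\{F_1(x_1)+F_2(x_2)-Tx_2:\ x_1,x_2\in V,\ x_1-x_2=v\big\}.$$

Taking convex combinations of the pairs $(x_1,x_2)$ shows that $H$ is $D$-convex. The assumption on $T$ says that $0\in FE\big(H(0),B\big)$. Let $f$ be a continuous selection of $F_1$ near $x_0$, and fix $y\in F_2(x_0)$. Then $v\mapsto f(x_0+v)+y-Tx_0$ is a continuous selection of $H$ on a neighbourhood of zero. Theorem 3.1 therefore gives $S\in L(X,Y)$ such that $0$ is strictly efficient in

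$$\bigcup_{v\in V-V}\big(H(v)-Sv\big)=M_1+M_2,$$

where

$$M_1=\bigcup_{x\in V}\big(F_1(x)-Sx\big),\qquad M_2=\bigcup_{x\in V}\big(F_2(x)-(T-S)x\big).$$

Both $M_1$ and $M_2$ contain $0$, so both are subsets of $M_1+M_2$, and $0$ is strictly efficient in each. Thus $S\in\partial_{FE}F_1(0,0)$ and $T-S\in\partial_{FE}F_2(0,0)$. ∎

## 4. NONCONVEX NEIGHBOURHOODS

The spaces in [6] are not explicitly assumed to be locally convex. One may therefore ask whether Theorem 3.1 survives if the convention in Remark 2.1 is abandoned and arbitrary neighbourhoods are allowed in (2.1). It does not.

EXAMPLE 4.1. Let $L_0(0,1)$ be the space of real measurable functions with convergence in measure. Kalton and Roberts [5] constructed a closed infinite-dimensional subspace $Z$ of $L_0(0,1)$ such that every element of $L(Z,Z)$ is a multiple of the identity. Choose linearly independent $n,e\in Z$, and let $q$ be the quotient map from $Z$ onto $X=Z/\mathbb Rn$. Put

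$$Y=Z\times\mathbb R,\qquad B=\{(e,1)\},\qquad D=\operatorname{cone}B,\qquad F(x)=q^{-1}(x)\times\mathbb R\quad(x\in X).$$

The graph of $F$ is a linear subspace, so $F$ is $D$-convex. The closed subspace $F(0)=\mathbb Rn\times\mathbb R$ omits $-(e,1)$. Hence (2.1) holds for $M=F(0)$, $z=0$ and some neighbourhood $U$ of zero.

To see that $F$ is connected at $0$, consider

$$h(z,t)=\int_{\{n\neq0\}}\arctan\Big(\frac{z(s)}{n(s)}-t\Big)\,ds,\qquad z\in Z,\ t\in\mathbb R.$$

By bounded convergence, $h$ is continuous in each variable. As a function of $t$ it decreases strictly and takes both signs, so it has a unique zero $m(z)$. The inequalities $h\big(z',m(z)-\varepsilon\big)>0>h\big(z',m(z)+\varepsilon\big)$ hold for $z'$ near $z$, so $m$ is continuous. Also $m(z+tn)=m(z)+t$. Therefore $f(qz)=\big(z-m(z)n,\,0\big)$ is a well-defined continuous selection of $F$ on $X$.

Finally, let $T=(T_1,T_2)\in L(X,Y)$. The operator $T_1q\in L(Z,Z)$ is a multiple of the identity and vanishes at $n$, so $T_1=0$. Consequently $\bigcup_{x\in X}\big(F(x)-Tx\big)=Y$, and this set satisfies (2.1) for no neighbourhood $U$. Thus $F$ has no strict subgradient at $(0,0)$.
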